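\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Vor}{\mathcal{V}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf The Quadratic Graver Basis, Strongly Polynomial Integer
Minimization, and Closest Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Onn, Romanchuk and Weismantel proved that a quadratic integer program
can be solved in polynomial time if the Graver basis of its constraint
matrix is given and its quadratic form lies in the dual quadratic Graver
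cone. We show that, once an integer solution of the equations is known, it
can be solved in strongly polynomial time. We also replace the dual cone by
the set of all forms for which the Graver basis certifies optimality, and
describe this set explicitly. More generally, every form that has a finite
test set, including every convex form, can be minimized with a number of
operations polynomial in the dimension and in the cardinality of its
smallest test set, after a Hermite normal form computation. Neither the
test set nor the Graver basis has to be supplied.

The same method gives a deterministic strongly polynomial algorithm for
the closest vector problem when the Voronoi relevant vectors are given.
\end{abstract}

\section{Introduction}

The subject of this article is the quadratic integer program
\begin{equation}\label{QIP}
\min\{f(x):=x\tr Vx+w\tr x\ :\ x\in\Z^n,\ Ax=b,\ l\le x\le u\},
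\end{equation}
where $A\in\Z^{m\times n}$, $b\in\Z^m$, $w\in\Z^n$, the bounds are integer
or infinite, and $V\in\Z^{n\times n}$ is symmetric. To \emph{solve} it is
to find an optimal point or to report that it is infeasible or unbounded
below.

Suppose that the Graver basis $\G(A)$ is given. Hemmecke, Onn and
Weismantel \cite{HOW} showed that separable convex objectives can then be
minimized in polynomial time. Lee, Onn, Romanchuk and Weismantel
\cite[Theorem 1.2]{LORW} showed the same for (\ref{QIP}), with finite
feasible set, whenever $V$ lies in the \emph{dual quadratic Graver cone}
$$\Q^*(A):=\{V\ :\ g\tr Vh\ge0\text{ for all distinct }g,h\in\G(A)
\text{ in a common orthant}\}.$$
Both running times grow with the lengths of the numbers in the input. For
linear objectives, the dependence on $w,b,l,u$ was removed in
\cite{DHL,KLO}. For \emph{continuous} quadratic programs, Granot and
Skorin-Kapov \cite{GS} gave a bound depending only on $A$ and $V$ in the
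strictly convex case, and V\'egh \cite{Veg} gave a strongly polynomial
algorithm for separable convex flows. Recently Cui, Li and Miao \cite{CLM}
obtained a bound depending only on $A$ for all continuous separable convex
quadratic programs, and asked which nonseparable objectives allow this.
General algorithms for (\ref{QIP}), such as that of \cite{AH}, are
exponential in $n$.

Our bounds are expressed in terms of test sets. A set $T$ of nonzero
integer vectors in $\ker A$ is a \emph{test set} for $(A,V)$ if, for all
$b,l,u$ and all rational $w$, every nonoptimal feasible point $x$ can be
improved to a feasible point $x+\mu g$ with $g\in T$ and $\mu\in\Z_+$.
Let $\tau(A,V)$ be the least cardinality of a test set. If $V\in\Q^*(A)$
then $\G(A)$ is a test set \cite[Lemmas 3.2 and 3.3]{LORW}. If $V$ is
positive semidefinite then a finite test set is obtained from the Graver
basis of a larger matrix \cite{H1,MSW}.

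An \emph{operation} is an addition, subtraction, multiplication, comparison
or division with remainder of two integers. Rounding is inherent in the
problem, since minimizing $(vx-w)^2$ over $\Z$ means rounding $w/v$.
An algorithm is \emph{strongly polynomial} if its number of operations is
polynomial in the number of input integers and all numbers it computes
have polynomial length.

Section 2 defines the \emph{quadratic Graver basis} $\G(A,V)$, which
determines the smallest test set. For convex forms it shows how to compute
this basis, and bounds its entries, after scaling the coordinates, in terms
of its cardinality alone. Section 3 gives the algorithm for convex forms,
and Section 4 reduces every other form with a finite test set to a convex
one. Together they prove our main result.

\begin{theorem}\label{Main}
There is an algorithm that solves (\ref{QIP}) whenever $\tau(A,V)$ is
finite. It uses $O(n^5N^3)$ operations, where $N:=\max\{n,\tau(A,V)\}$,
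after a preprocessing step whose number of operations is polynomial in the
binary length of $A$ alone. Preprocessing is not needed if $\G(A)$ and an
integer solution of $Ax=b$ are given. All numbers computed have length
polynomial in $N$ and the input length.
\end{theorem}

The given solution need not satisfy the bounds. Unless P${}={}$NP, one
cannot replace $\tau(A,V)$ by $|\G(A)|$ here, since the convex problem is
NP-hard for $A=0$ \cite[Proposition 1.1]{LORW}.

Section 4 also describes an explicit finite union $\E(A)$ of polyhedral
cones, the \emph{exchange cone}. It yields the following direct
strengthening of \cite[Theorem 1.2]{LORW}, in both the class of matrices
and the running time.

\begin{theorem}\label{Exchange}
The Graver basis $\G(A)$ is a test set for $(A,V)$ if and only if
$V\in\E(A)$. In particular, $V\in\Q^*(A)$ implies $V\in\E(A)$.
Given $\G(A)$ and an integer solution of $Ax=b$, one can decide whether
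$V\in\E(A)$, and if so solve (\ref{QIP}), in strongly polynomial time.
\end{theorem}

Section 5 extends the method to the closest vector problem. Given the
Voronoi relevant vectors, Sommer, Feder and Shalvi \cite{SFS} solve it in
finitely many passes over them, and Micciancio and Voulgaris \cite{MV} in
$\tilde O(2^n)$ passes. The randomized algorithm of Dadush and Bonifas
\cite{DB} makes an expected number of passes polynomial in the lengths of
the basis and target. We remove both the randomness and the dependence on
these lengths.

\begin{theorem}\label{CVP}
There is a deterministic strongly polynomial algorithm that, given the set
$T$ of Voronoi relevant vectors of a full rank rational lattice in $\R^n$,
$n\ge2$, and a rational target, finds a closest lattice vector in
$O(|T|\,n^5\log^2n)$ operations.
\end{theorem}

\section{The quadratic Graver basis}

We first fix notation. Put $L:=\Z^n\cap\ker A$, $B(x,y):=x\tr Vy$ and
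$q(x):=B(x,x)$. The restriction of $x$ to a set $J$ of coordinates is $x_J$.
Write $x\sqsubseteq y$ if $x_iy_i\ge0$ and $|x_i|\le|y_i|$ for all $i$.
A sum $z=\sum y_j$ is \emph{conformal} if $y_j\sqsubseteq z$ for all $j$.
The \emph{Graver basis} $\G(\Lambda)$ of a lattice $\Lambda\subseteq\Z^k$
is the finite set of its $\sqsubseteq$-minimal nonzero vectors, and
$\G(A):=\G(L)$. Every vector of $\Lambda$ is a conformal sum of elements
of $\G(\Lambda)$.

If $x$ and $x+z$ are feasible and $y\in L$ satisfies $y\sqsubseteq z$,
then $x+y$ is feasible. We use this fact repeatedly, along with the identity
\begin{equation}\label{Identity}
f\Big(x+\sum_j y_j\Big)-f(x)
=\sum_j\big(f(x+y_j)-f(x)\big)+\sum_{i\ne j}B(y_i,y_j).
\end{equation}

\begin{definition}\label{Basis}
The \emph{quadratic Graver basis} $\G(A,V)$ is the set of nonzero $z\in L$
such that $B(y,z-y)<0$ for every $y\in L\setminus\{0,z\}$ with
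$y\sqsubseteq z$.
\end{definition}

This set is symmetric about the origin and contains $\G(A)=\G(A,0)$.
It may be infinite. The cone $\Q^*(A)$ makes the last term of
(\ref{Identity}) nonnegative for \emph{every} conformal combination of
distinct Graver elements. We need only \emph{one} such decomposition of
each vector. It is found by a rewriting argument of the kind used for
completion procedures \cite{H2}, with $q$ as the weight.

\begin{lemma}\label{Decomposition}
Let $V$ be any symmetric matrix.
\begin{enumerate}
\item[(i)] Every nonzero $z\in L$ is a conformal sum $\sum g_j$ of elements
of $\G(A,V)$, possibly repeated, with $B(g_i,g_j)\ge0$ for all $i\ne j$.
\item[(ii)] Every $z\in\G(A,V)\setminus\G(A)$ is a conformal sum of two
elements of $\G(A,V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the weight of a conformal sum $\sum g_j$ of elements of $\G(A,V)$
to be $\sum q(g_j)$. Every nonzero $z\in L$ is such a sum of weight at most
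$q(z)$. This is clear for $z\in\G(A,V)$. Otherwise $z$ is a conformal sum
$y+(z-y)$ of nonzero lattice vectors with $q(y)+q(z-y)\le q(z)$, and we
use induction on $\|z\|_1$.

Consequently, two summands with $B(g_i,g_j)<0$ can be replaced by a
conformal sum of weight at most $q(g_i+g_j)<q(g_i)+q(g_j)$. So among the
finitely many conformal sums for $z$, one of least weight satisfies (i).

For (ii), minimize the weight over the sums for $z$ with at least two
summands. These exist since $z\notin\G(A)$. As $B(g_1,z-g_1)<0$, we have
$B(g_1,g_j)<0$ for some $j\ne1$. If there were a third summand, the same
replacement would lower the weight and leave at least two summands.
\end{proof}

Next we relate $\G(A,V)$ to test sets. The lifting used for finiteness
is that of \cite{H1,MSW}.

\begin{lemma}\label{TestSets}
A set $T\subseteq L\setminus\{0\}$ is a test set if and only if every
element of $\G(A,V)$ is a positive integer multiple of an element of $T$.
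Hence $\tau(A,V)$ is the number of rays from the origin that meet
$\G(A,V)$, and $\tau(A,V)\ge|\G(A)|$. If $q\ge0$ on $L$, then
$\tau(A,V)=|\G(A,V)|<\infty$.
\end{lemma}

\begin{proof}
Let $x$ and $x+z$ be feasible with $f(x+z)<f(x)$, and decompose $z$ by
Lemma \ref{Decomposition}(i). By (\ref{Identity}), one of the feasible
points $x+g_j$ is better than $x$. So the condition is sufficient.

Conversely, let $z\in\G(A,V)$. Take $b=0$, $l=\min\{0,z\}$,
$u=\max\{0,z\}$ and
$$f(y)=-B(y,z-y)-\frac{z\tr y}{z\tr z}.$$
Then $f(0)=0$ and $f(z)=-1$. Since $V$ is integer, $f(y)>0$ at all other
feasible points. So $z$ is the only improving step from $0$.

Now let $q\ge0$ on $L$. Then $q(z)=\sum_k a_k(Cz)_k^2$ on $\ker A$ for some
integer matrix $C$ and some $a_k>0$. If $(y,Cy)\sqsubseteq(z,Cz)$ with
$y,z\in L$, then $B(y,z-y)\ge0$. So $\G(A,V)$ lies in the projection of the
Graver basis of $\{(z,Cz):z\in L\}$ and is finite. Its elements are
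primitive, because $B(y,\mu y-y)\ge0$ for $y\in L$ and $\mu\ge2$. Thus
each ray contains at most one of them.
\end{proof}

The following splitting property will serve both to bound the entries of
the basis and to compute it.

\begin{lemma}\label{Splitting}
Let $\Lambda\subseteq\Z^k$ be a lattice, $g\in\G(\Lambda)$, and $J$ a set
of coordinates. If
$Y:=\{y\in\Lambda:y_J\sqsubseteq g_J,\ y_J\ne0,\ y_J\ne g_J\}$ is nonempty,
then there is $y\in Y$ with both $y$ and $g-y$ in $\G(\Lambda)$.
\end{lemma}

\begin{proof}
Let $\varphi(y)\in\Z_+$ be the $\ell_1$-distance from $y$ to the box
$\{x:x\sqsubseteq g\}$. This function is separable convex and vanishes at
$0$, so it is superadditive on conformal sums. Choose $y\in Y$ minimizing
$\varphi$, and write $y=\sum h_j$ conformally with $h_j\in\G(\Lambda)$.
No $h_j$ equals $g$, as the coordinates in $J$ show. So $\varphi(h_j)>0$
for all $j$, by minimality of $g$. Some $h_j$ is nonzero on $J$. It lies in
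$Y$, and so $\varphi(h_j)\ge\varphi(y)\ge\sum_i\varphi(h_i)$. Hence there
is only one summand, and $y\in\G(\Lambda)$. Since $g-y\in Y$ and
$\varphi(g-y)=\varphi(y)$, the same argument applies to $g-y$.
\end{proof}

It follows that the values of any coordinate on the basis form a multiple
of an addition chain. This is what removes the entries of $A$ from the
running time.

\begin{lemma}\label{Entries}
Let $\G(A,V)$ be finite, and let $\{z_i:z\in L\}=d_i\Z$ with $d_i>0$.
Let $v_1<\dots<v_s$ be the positive values of the $i$-th coordinate on
$\G(A,V)$. Then $v_1=d_i$, and every other value is a sum of two smaller,
possibly equal, values. In particular $v_s\le2^{s-1}d_i$.
\end{lemma}

\begin{proof}
It suffices to split each value $v>d_i$. Choose $z\in\G(A,V)$ with $z_i=v$
and $\|z\|_1$ least. If $z\in\G(A)$, apply Lemma \ref{Splitting} with
$J=\{i\}$. The set $Y$ is nonempty since some $y\in L$ has $y_i=d_i$.
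Otherwise $z=g+h$ as in Lemma \ref{Decomposition}(ii). By the choice of $z$
we have $g_i<v$ and $h_i<v$, so both are positive.
\end{proof}

We turn to computation. The procedure in part (i) below is Hemmecke's
project-and-lift completion, with sums examined in order of increasing norm
(\cite{H0}, \cite[Section 3]{H2}). We give the argument in order to count
its operations and to adapt it to $\G(A,V)$.

\begin{lemma}\label{Completion}
Let $N\ge n$.
\begin{enumerate}
\item[(i)] If $|\G(A)|\le N$, then $\G(A)$ can be computed from a basis of
$L$ in echelon form in $O(n^2N^3)$ operations.
\item[(ii)] If $|\G(A,V)|\le N$, then $\G(A,V)$ can be computed from
$\G(A)$ and $V$ in $O(nN^3)$ operations.
\end{enumerate}
The algorithms do not need to know $N$.
\end{lemma}

\begin{proof}
We start with (ii). Put $H:=\G(A,V)$ and $F:=\G(A)$, and call
$\nu(z):=\|z\|_1$ the height of $z$. A \emph{candidate} is a sum $g+h$ with
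$g,h\in F$ of positive height and $\nu(g+h)=\nu(g)+\nu(h)$. Repeatedly
examine a candidate $z$ of least height among those not yet examined.
Add it to $F$ unless some $e\in F$ satisfies $e\sqsubseteq z$ and
$B(e,z-e)\ge0$.

An element of $H$ is rejected only if it is already in $F$. By
Lemma \ref{Decomposition}(ii), an element of $H\setminus F$ of least height
is a candidate, necessarily unexamined. So when $z$ is examined, $F$
contains all elements of $H$ of smaller height, and on termination
$F\supseteq H$. If $z\notin H$, Lemma \ref{Decomposition}(i) supplies a
summand $e\in H$ of smaller height that rejects $z$. Thus $F\subseteq H$
throughout. There are $O(N^2)$ candidates, kept in a heap. If we store
$Ve$ for $e\in F$, each is tested in $O(nN)$ operations.

For (i), let $\Lambda_k$ be the projection of $L$ onto the first $k$
coordinates. Lifting an element of $\G(\Lambda_k)$ to $L$ and decomposing
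it conformally shows that it is the projection of an element of $\G(A)$.
So $|\G(\Lambda_k)|\le N$. Starting from $\G(\Lambda_0)=\emptyset$, we
compute $H:=\G(\Lambda_k)$ from $\G(\Lambda_{k-1})$. Write
$z=(\bar z,z_k)$, and let $p\ge0$ generate $\{a:(0,a)\in\Lambda_k\}$.
The elements of $H$ with $\bar z\in\G(\Lambda_{k-1})\cup\{0\}$ are as
follows. If $p=0$, they are the unique lifts of the elements of
$\G(\Lambda_{k-1})$. If $p>0$, they are the lifts with $|z_k|<p$, together
with $\pm(0,p)$. The echelon basis gives $p$, and gives each lift in
$O(n^2)$ operations.

Take these vectors as the initial $F$, and run the procedure above with
$B=0$ and $\nu(z):=\|\bar z\|_1$. Lemma \ref{Splitting}, with
$J=\{1,\dots,k-1\}$, takes the place of Lemma \ref{Decomposition}(ii).
A candidate $z\notin H$ is a conformal sum of at least two elements of $H$.
Their heights add up to $\nu(z)>0$, so one has smaller height and rejects
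$z$. The same proof therefore applies for each of the $n$ values of $k$.
\end{proof}

\section{Convex quadratic integer minimization}

In this section $q\ge0$ on $L$. We assume $L\ne\{0\}$, the other case
being trivial, and that $\G(A)$ and $T:=\G(A,V)$ are known. Put
$$N:=\max\{n,|T|\},\qquad M:=\max_{g\in T}\|g\|_\infty,\qquad P:=NM.$$
Collecting equal summands in Lemma \ref{Decomposition}(i), we can write
every $z\in L$ as a conformal sum
\begin{equation}\label{Sum}
z=\sum_{j=1}^t\lambda_jg_j,\qquad t\le N,\quad g_j\in T,\quad
B(g_i,g_j)\ge0\ \text{ for all }i,j,
\end{equation}
with positive integers $\lambda_j$. By scaling, the same holds for rational
$z\in\ker A$ with positive rational $\lambda_j$.

Our first tool is known and does not involve $V$. It combines the steepest
descent bound of De Loera, Hemmecke and Lee \cite{DHL} with the feasibility
procedure of \cite[Lemma 3.6]{LORW}. We recall the proof, allowing infinite
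feasible sets.

\begin{lemma}\label{Linear}
Given $\G(A)$ and a feasible point, a linear objective can be minimized in
$O(n|\G(A)|^2)$ operations. Given $\G(A)$ and an integer solution of $Ax=b$,
a feasible point can be found, or infeasibility detected, in
$O(n^2|\G(A)|^2)$ operations.
\end{lemma}

\begin{proof}
To minimize $c\tr x$, choose $g\in\G(A)$ with $x+g$ feasible and slope
$\sigma:=-c\tr g/\|g\|_1$ largest. If there is no positive slope, $x$ is
optimal. Otherwise add the largest feasible integer multiple of $g$, or
report unboundedness along $g$. By conformal decomposition,
$-c\tr z\le\sigma\|z\|_1$ whenever $x+z$ is feasible. So the successive
steps $z_i$ and slopes $\sigma_i$ satisfy
$$\sum_{i=j}^k\sigma_i\|z_i\|_1\ \le\
\sigma_j\Big\|\sum_{i=j}^kz_i\Big\|_1\ \le\ \sigma_j\sum_{i=j}^k\|z_i\|_1.$$
The case $k=j+1$ shows that slopes do not increase. If steps $j<k$ used the
same $g$, equality would hold throughout. Then $\sum_{i=j}^kz_i$ would be
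conformal, and $z_j+g$ would have been a feasible $j$-th step. Hence there
are at most $|\G(A)|$ steps.

For feasibility, we may assume that each interval $[l_i,u_i]$ contains an
integer. Let $x$ solve $Ax=b$, and treat $i=1,\dots,n$ in turn. If $x_i<l_i$,
maximize the $i$-th coordinate under the relaxed bounds $\min\{l,x\}$ and
$\max\{u,x\}$. If the maximum is below $l_i$, the program is infeasible.
Otherwise move to the maximizer or, in the unbounded case, along the
reported ray until $x_i\ge l_i$. The case $x_i>u_i$ is symmetric. A bound,
once satisfied, stays satisfied.
\end{proof}

We next show that greedy augmentation is fast in a small box, whatever the
coefficients of $f$. We use a variant of a counting lemma of Goemans
(see \cite{Rad}).

\begin{lemma}\label{Counting}
Let $p$ be a real polynomial of degree at most two, let $R\ge2$, and let
$z_1,\dots,z_s\in\Z^n\cap[-R,R]^n$ satisfy $0<p(z_{k+1})\le p(z_k)/2$ for
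all $k<s$. Then $s=O(n^2\log(nR))$.
\end{lemma}

\begin{proof}
The $2^s$ subset sums of the numbers $p(z_k)$ are distinct. Each is an
integer combination of the coefficients of $p$, with multipliers at most
$sR^2$ in absolute value. So $2^s\le(2sR^2+1)^{(n+1)^2}$.
\end{proof}

\begin{lemma}\label{Box}
There is an algorithm that, given a feasible point, solves (\ref{QIP}) in
$O(n^3N^2\log(nR))$ operations if all bounds lie in $[-R,R]$, where $R\ge2$.
\end{lemma}

\begin{proof}
As in \cite{HOW,LORW}, move to the best feasible point $x+\mu g$ with
$g\in T$ and $\mu\in\Z_+$, as long as this lowers $f$. Each line search
minimizes a univariate quadratic over an integer interval, so a step costs
$O(nN)$ operations. Let $x^*$ be optimal and write $x^*-x$ as in
(\ref{Sum}). By (\ref{Identity}), one of the feasible steps $\lambda_jg_j$
gains at least a fraction $1/N$ of the gap $f(x)-f(x^*)$. So the algorithm
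stops only at an optimum, and every $N$ steps at least halve the gap.
Now apply Lemma \ref{Counting} to $p=f-f(x^*)$.
\end{proof}

To use this lemma we must know on what scale to look for the optimum.
Let $y$ be feasible and $g\in T$. Since
$f(y+\mu g)-f(y)=\mu(\nabla f(y)\tr g+\mu q(g))$, the positive integers
$\mu$ for which $y+\mu g$ is feasible and better than $y$ form an interval
$\{1,\dots,\mu_g\}$, with $0\le\mu_g\le\infty$. Define
$$\rho(y):=1+\max_{g\in T}\mu_g.$$
It can be computed in $O(nN)$ operations, and if it is infinite then the
program is unbounded. Otherwise it estimates the distance to the optimum
from both sides. Part (i) below follows the proximity argument of Hochbaum
and Shanthikumar \cite{HS}.

\begin{lemma}\label{Distance}
Let $y$ be feasible.
\begin{enumerate}
\item[(i)] Let $\delta$ be a positive integer such that no feasible
$y+\delta g$ with $g\in T$ is better than $y$. Then there is an optimal
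$x^*$ with $\|y-x^*\|_\infty\le\delta P$.
\item[(ii)] Every optimal $x^*$ satisfies
$\rho(y)\le1+2P^n\|y-x^*\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given a feasible $x'$, choose a feasible $x$ with $f(x)\le f(x')$ and
$\|x-y\|_1$ least. Write $z:=x-y$ as in (\ref{Sum}). Suppose that
$\lambda_j\ge\delta$ and put $v:=\delta g_j$. Then $y+v$ and $x-v$ are
feasible, and
$$f(y+v)+f(x-v)=f(y)+f(x)-2B(v,z-v)\le f(y)+f(x).$$
As $f(y+v)\ge f(y)$, we get $f(x-v)\le f(x)$, contrary to the choice of $x$.
So all $\lambda_j<\delta$ and $\|x-y\|_\infty\le\delta P$. The best of the
finitely many feasible points within this distance is therefore optimal.

(ii) Fix $g\in T$. We first prove that
\begin{equation}\label{Angle}
|B(z,g)|\le P^n\|z\|_\infty\,q(g)\qquad\text{for all }z\in L.
\end{equation}
Let $U$ be the span of $H:=\{h\in T:|B(h,g)|\le q(g)\}$, and note that
$g\in H$. Suppose $L\not\subseteq U$, and choose $z\in L\setminus U$ with
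the nonnegative integer $q(z)$ least. In (\ref{Sum}), some $h=g_j$ lies
outside $U$, and $q(h)\le q(z)$. Since $h\notin H$, one of the vectors
$h\pm g\in L\setminus U$ has value $q(h)-2|B(h,g)|+q(g)<q(z)$, a
contradiction. So $H$ contains a linear basis $h_1,\dots,h_r$ of $\ker A$.
Write any $z\in L$ as $\sum\alpha_jh_j$. Cramer's rule on a nonsingular
integer $r\times r$ submatrix gives
$\sum|\alpha_j|\le r\cdot r!\,M^{r-1}\|z\|_\infty\le P^n\|z\|_\infty$,
and (\ref{Angle}) follows.

Now let $y+\mu g$ be feasible with $\mu\ge1+2P^nD$, where
$D:=\|y-x^*\|_\infty$. Since $\mu\ge D+1$, we have
$g\sqsubseteq y+\mu g-x^*$. So $x^*+g$ is feasible, and
$\nabla f(x^*)\tr g\ge-q(g)$. By (\ref{Angle}),
\begin{align*}
\nabla f(y)\tr g+\mu q(g)&=\nabla f(x^*)\tr g+2B(y-x^*,g)+\mu q(g)\\
&\ge(\mu-1-2P^nD)\,q(g)\ \ge\ 0.
\end{align*}
Hence $\mu_g\le2P^nD$.
\end{proof}

The algorithm repeatedly discards bounds that are slack at the optimum.
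This scheme comes from V\'egh \cite{Veg}. The form of a round is that of
Cui, Li and Miao \cite{CLM}: minimize the remaining slack, optimize over
the free coordinates, estimate a scale, and solve a local problem. Their
estimates concern continuous variables and rely on separability. Ours rely
on (\ref{Sum}) and Lemma \ref{Distance}.

The \emph{slack} of a finite bound at $x$ is $x_i-l_i$ or $u_i-x_i$.
Let $s(x)$ be the sum of the slacks of all finite bounds.

\begin{lemma}\label{Trial}
Suppose that (\ref{QIP}) has a unique optimal solution $x^*$. There is an
algorithm that, given a feasible point, finds in $O(nN^2)$ operations a
feasible $y$ with $\|y-x^*\|_\infty\le P\,(s(x^*)+2)$.
\end{lemma}

\begin{proof}
Let $I$ be the set of coordinates that have a finite bound. By
Lemma \ref{Linear}, find a feasible $\beta$ minimizing $s$. Every slack at
$\beta$ or at $x^*$ lies in $[0,s(x^*)]$, so $|x_i^*-\beta_i|\le s(x^*)$
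for $i\in I$.

Choose a linear basis $h_1,\dots,h_r$ from $\{g\in T:g_I=0\}$, and let $U$
be its span. The form $q$ is positive definite on $U$. Otherwise there is
a nonzero integer $z\in U$ with $q(z)=0$. Then $x^*\pm z$ are feasible with
average value $f(x^*)$, contrary to uniqueness. So one linear system gives
the rational minimizer $\hat y=\beta+\sum\alpha_jh_j$ of $f$ on $\beta+U$.
Output $y:=\beta+\sum\lfloor\alpha_j\rfloor h_j$. It is feasible, and
$\|y-\hat y\|_\infty\le nM\le P$.

Write $x^*-\hat y=\sum\lambda_jg_j$ as in (\ref{Sum}). If $g_j$ is nonzero
on $I$, then conformality and $\hat y_I=\beta_I$ give $\lambda_j\le s(x^*)$.
Otherwise $x^*-g_j$ is feasible and $\nabla f(\hat y)\tr g_j=0$, so
$$0<f(x^*-g_j)-f(x^*)=q(g_j)-2B(x^*-\hat y,g_j)\le(1-2\lambda_j)\,q(g_j),$$
and $\lambda_j<1/2$. Thus $\|x^*-\hat y\|_\infty\le P\,(s(x^*)+1)$.
\end{proof}

We can now assemble the algorithm.

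\begin{lemma}\label{Convex}
Let $q\ge0$ on $L$. There is an algorithm that, given $\G(A)$, $\G(A,V)$
and a feasible point $x_0$, solves (\ref{QIP}) in $O(n^5N^3)$ operations
on numbers of polynomial length.
\end{lemma}

\begin{proof}
We first scale the coordinates. Let $d_i$ be the least positive $i$-th
entry of an element of $T$, or $1$ if there is none, and let $D$ be the
diagonal matrix of the $d_i$. By Lemma \ref{Entries}, the integer kernel of
$AD$ is $D^{-1}L$. Substituting $x=x_0+Dz$ and rounding the bounds inward
gives an equivalent program with matrices $AD$ and $DVD$, and with bases
$D^{-1}\G(A)$ and $D^{-1}T$. By the same lemma we may thus assume
$M\le2^N$, so that $\log P=O(N)$.

Next we make the optimum unique. If $\rho(x_0)=\infty$, report
unboundedness. Otherwise, by Lemma \ref{Distance}(i), we may tighten the
bounds so that $\|x-x_0\|_\infty\le\rho(x_0)P$. Put $C:=2\rho(x_0)P+1$ and
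replace $f$ by $C^nf+\sum_iC^{i-1}x_i$. At two distinct feasible points the
added term differs by a nonzero amount less than $C^n$ in absolute value.
So the new function has a unique minimizer $x^*$, which also minimizes the
old one. The set $T$ is unchanged.

Put $K:=48P^{n+3}$ and repeat the following round. Feasibility, $s$ and
$\rho$ always refer to the current bounds.
\begin{enumerate}
\item Starting from $x_0$, compute the point $y$ of Lemma \ref{Trial}.
\item Put $\delta:=\lceil\rho(y)/K\rceil$, and find a best feasible point
$y'$ in $y+\delta L$.
\item If $\delta=1$, output $y'$ and stop. Otherwise discard every finite
bound whose slack at $y'$ is at least $2\delta P$, making it infinite.
\end{enumerate}

We claim that $x^*$ remains the unique optimum. Assume this at the start of
a round. Then $\rho(y)$ is finite, and Lemma \ref{Distance}(i) gives
\begin{equation}\label{Near}
\|y'-x^*\|_\infty\le\delta P.
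\end{equation}
So each discarded bound has slack at least $\delta P\ge M$ at $x^*$.
Consequently every point $x^*+g$, $g\in T$, that is feasible after the round
was feasible before it, and is strictly worse than $x^*$. Let $x\ne x^*$ be
feasible after the round, and decompose $x-x^*$ by
Lemma \ref{Decomposition}(i). Then (\ref{Identity}) gives $f(x)>f(x^*)$.
This proves the claim. In particular, if $\delta=1$ then the output is $x^*$.

Now suppose $\delta\ge2$. By Lemmas \ref{Distance}(ii) and \ref{Trial},
$$24\,\delta P^{n+3}=K\delta/2<\rho(y)\le3P^{n+1}(s(x^*)+2).$$
Hence $s(x^*)>8\delta P^2-2\ge2n\cdot3\delta P$. There are at most $2n$
finite bounds, so one of them has slack above $3\delta P$ at $x^*$.
By (\ref{Near}) it is discarded. Thus there are at most $2n+1$ rounds.

It remains to carry out Step 2. The substitution $x=y+\delta z$, $z\in L$,
gives a program of the form (\ref{QIP}) with matrix $\delta^2V$, the same
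set $T$, and feasible point $0$. Since $K\delta\ge\rho(y)$, no feasible
$Kg$ with $g\in T$ is better than $0$. By Lemma \ref{Distance}(i), this
program has an optimum with $\|z\|_\infty\le KP$. As $\log(nKP)=O(nN)$,
Lemma \ref{Box} finds one in $O(n^4N^3)$ operations. This dominates the
cost of a round, so the total is $O(n^5N^3)$.

Finally we check lengths. The numbers $C^n$ and $K$ have polynomial length.
In Lemma \ref{Linear} each step multiplier is at most the distance of a
coordinate from a finite bound, so each step adds only polynomially many
bits. Gaussian elimination needs only numbers of polynomial length
\cite{Sch}, and the points in Lemma \ref{Box} stay in the box. Only the set
of surviving bounds passes from one round to the next.
\end{proof}

\section{Nonconvex quadratics and the exchange cone}

We now determine all $V$ that have a finite test set. Call a vector $z$
\emph{negative} if $q(z)<0$. Call $c\in\G(A)$ \emph{isolated} if its support
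is disjoint from that of every element of $\G(A)\setminus\{\pm c\}$. In that
case every $z\in L$ agrees on the support of $c$ with an integer multiple
of $c$.

\begin{theorem}\label{Finite}
The number $\tau(A,V)$ is finite if and only if there are $k\ge0$ isolated
negative elements $c_1,\dots,c_k\in\G(A)$, with disjoint supports, such that
\begin{enumerate}
\item[(i)] $B(c_j,z)=0$ for every $z\in L$ that vanishes on the support of
$c_j$;
\item[(ii)] $q\ge0$ on the lattice $L_0$ of those $z\in L$ that vanish on
all these supports.
\end{enumerate}
In that case the $\pm c_j$ are the only negative elements of $\G(A)$.
\end{theorem}

\begin{proof}
Suppose (i) and (ii) hold. Then
$L=L_0\oplus\Z c_1\oplus\dots\oplus\Z c_k$, and the summands are
$B$-orthogonal with disjoint supports. So each element of $\G(A,V)$ lies in
one summand. The lattice $L_0$ is the integer kernel of a matrix $A_0$
obtained by appending unit rows to $A$, and $\G(A,V)\cap L_0=\G(A_0,V)$.
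Lemma \ref{TestSets} now shows that $\tau(A,V)$ is finite. The last
assertion holds because all other elements of $\G(A)$ lie in $L_0$.

Conversely, suppose that $\G(A,V)$ lies on finitely many lines through the
origin. If $L$ has no negative vector, take $k=0$. Otherwise let $S$ be an
inclusion-minimal support of a negative vector of $L$. Let $W$ be the space
of rational vectors of $\ker A$ supported in $S$.

We first show that $\dim W=1$. Let $y,y'\in W$ be negative and $i\in S$.
The vector $y_i'y-y_iy'$ vanishes at $i$, so it is not negative. Expanding
its value gives
$$y_iy_i'\,B(y,y')<0\qquad\text{for all }i\in S.$$
So, after reversing some coordinates, every negative vector of $W$ lies in
$O\cup-O$, where $O$ is the open positive orthant of $\R^S$. Moreover
$B(y,y')<0$ for negative $y,y'\in W\cap O$. The form $B$ is nondegenerate on
$W$, since a nonzero vector of its radical could be used to cancel an entry
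of a negative vector.

For rational $\alpha\in O$, define $z\in W$ by $B(z,d)=-\alpha\tr d$ for all
$d\in W$. These vectors $z$ fill a nonempty open cone in $W$. If
$\dim W\ge2$, we can choose $\alpha$ so that $z$ is integer, $q(z)\ne0$, and
$z$ is on none of the finitely many lines. The $B$-orthogonal complement
$\{d\in W:\alpha\tr d=0\}$ of $z$ contains no negative vector, while $W$
does. So $-\alpha\tr z=q(z)<0$, and $z\in O$. Decompose $z=\sum g_j$ by
Lemma \ref{Decomposition}(i). Then
$q(g_j)\le B(z,g_j)=-\alpha\tr g_j<0$, so all summands are negative and lie
in $O$. Two of them would have $B(g_i,g_j)<0$. So there is only one, and
$z\in\G(A,V)$, a contradiction. Hence $W$ is spanned by a primitive negative
vector $c$, and $c\in\G(A)$.

Next let $i\in S$, and let $d\in L$ satisfy $d_i=0$. For a large integer
$a$, decompose $ac+d$ by Lemma \ref{Decomposition}(i). Each summand that is
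not a multiple of $c$ is nonzero outside $S$, and is conformal to $d$ there.
There are at most $\|d\|_1$ such summands. Since they lie on finitely many
lines, they come from a finite set independent of $a$. So $ac+d=\mu c+r$,
where their sum $r$ is bounded, and $\mu>0$ for large $a$. Conformality at
coordinate $i$ gives $\mu\le a$. Therefore
$$0\le B(c,r)=B(c,d)+(a-\mu)\,q(c)\le B(c,d).$$
The same holds for $-d$, so $B(c,d)=0$.

For arbitrary $z\in L$, take $d=c_iz-z_ic$. We obtain
$z_i/c_i=B(c,z)/q(c)$ for all $i\in S$. So $z$ agrees on $S$ with a multiple
of $c$, which is an integer multiple since $c$ is primitive. This multiple
is conformal to $z$, so $c$ is isolated, and it satisfies (i). Take one
such $c$ for each minimal support $S$. The support of every negative vector
contains such an $S$, which gives (ii).
\end{proof}

In particular, if $\G(A)$ has no isolated element, then every
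$V\in\Q^*(A)$, even an indefinite one, defines a function that is convex on
$\{x:Ax=b\}$. The main theorem now follows.

\medskip\noindent{\bf Theorem \ref{Main}.}
{\it There is an algorithm that solves (\ref{QIP}) whenever $\tau(A,V)$ is
finite. It uses $O(n^5N^3)$ operations, where $N:=\max\{n,\tau(A,V)\}$,
after a preprocessing step whose number of operations is polynomial in the
binary length of $A$ alone. Preprocessing is not needed if $\G(A)$ and an
integer solution of $Ax=b$ are given. All numbers computed have length
polynomial in $N$ and the input length.}

\begin{proof}
The Hermite normal form of an integer matrix and a corresponding unimodular
transformation can be computed in polynomial time \cite{Sch}. For $A$ they
give a basis of $L$, which a second application puts in echelon form.
With $O(mn+n^2)$ further operations they give an integer solution of $Ax=b$
or show that there is none. This is the preprocessing step. Since
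$|\G(A)|\le N$, Lemma \ref{Completion}(i) then computes $\G(A)$.

Use Lemma \ref{Linear} to find a feasible $x_0$ or detect infeasibility.
Let $\pm c_1,\dots,\pm c_k$ be the negative elements of $\G(A)$. By
Theorem \ref{Finite}, the substitution $x=x_0+z+\sum\mu_jc_j$, with
$z\in L_0$ and $\mu_j\in\Z$, separates both the bounds and the objective.
Each $\mu_j$ minimizes a strictly concave quadratic over an integer
interval. The program is unbounded if this interval is infinite, and
otherwise an endpoint is optimal.

The program in $z$ is convex on $L_0$, with Graver basis
$\G(A_0)=\G(A)\cap L_0$. By Lemma \ref{TestSets}, $|\G(A_0,V)|\le N$.
Compute $\G(A_0,V)$ by Lemma \ref{Completion}(ii) and apply
Lemma \ref{Convex}. The vectors that occur in Lemma \ref{Completion} have
polynomial length by Lemma \ref{Entries}.
\end{proof}

It remains to identify the matrices for which $\G(A)$ itself suffices.

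\begin{definition}
The \emph{exchange cone} $\E(A)$ is the set of symmetric $V$ with the
following property. For all $g,h\in\G(A)$ in a common orthant, except when
$g=h$ is isolated, there is $e\in\G(A)$ with
$$e\sqsubseteq g+h\qquad\text{and}\qquad e\tr V(g+h-e)\ge0.$$
\end{definition}

The choice $e=g$ for $g\ne h$ gives the inequalities of $\Q^*(A)$. The
freedom to choose $e$ is analogous to the local exchange property of
M-convex functions \cite{Mur}.

\medskip\noindent{\bf Theorem \ref{Exchange}.}
{\it The Graver basis $\G(A)$ is a test set for $(A,V)$ if and only if
$V\in\E(A)$. In particular, $V\in\Q^*(A)$ implies $V\in\E(A)$.
Given $\G(A)$ and an integer solution of $Ax=b$, one can decide whether
$V\in\E(A)$, and if so solve (\ref{QIP}), in strongly polynomial time.}

\begin{proof}
Suppose that $\G(A)$ is a test set, and let $g,h$ be as in the definition.
Decompose $g+h$ by Lemma \ref{Decomposition}(i). By Lemma \ref{TestSets} the
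first summand is $\mu e$ with $e\in\G(A)$, and $B(\mu e,g+h-\mu e)\ge0$.
If $\mu\ge2$, then $\mu e\in\G(A,V)$ forces $q(e)<0$, so $e$ is isolated by
Theorem \ref{Finite}. But then $2e\sqsubseteq g+h$ forces $g=h=e$, which was
excluded. So $\mu=1$, and $V\in\E(A)$.

Conversely, let $V\in\E(A)$. Let $c$ be isolated and
$h\in\G(A)\setminus\{\pm c\}$. The only Graver elements conformal to $c+h$
are $c$ and $h$, so $B(c,h)\ge0$. The same holds for $-h$, so $B(c,h)=0$.
Hence each element of $\G(A,V)$ either is a multiple of an isolated element
or vanishes on the supports of all isolated elements. Suppose some $z$ of
the second kind is not in $\G(A)$, and take one with $\|z\|_1$ least.
By Lemma \ref{Decomposition}(ii), $z$ is a conformal sum $g+h$ of
nonisolated elements of $\G(A)$. The vector $e$ for this pair contradicts
$z\in\G(A,V)$. So $\G(A)$ is a test set, by Lemma \ref{TestSets}.

Membership in $\E(A)$ is decided by examining all triples $g,h,e$.
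If it holds, then $\tau(A,V)=|\G(A)|$ and Theorem \ref{Main} applies.
\end{proof}

A familiar class of M-convex functions shows that $\E(A)$ can be much larger
than $\Q^*(A)$.

\begin{example}
Let $A=(1\ \cdots\ 1)$, so that $\G(A)=\{\one_i-\one_j:i\ne j\}$.
Let $q(x)=\sum_{S\in\mathcal F}a_S\,x(S)^2$, where $\mathcal F$ is a laminar
family, $a_S>0$, and $x(S):=\sum_{i\in S}x_i$. Given a nonzero $z\in L$,
take a minimal set of $\mathcal F\cup\{\{1,\dots,n\}\}$ containing indices
$i,j$ with $z_i>0>z_j$, and put $e:=\one_i-\one_j\sqsubseteq z$. On any
$S\in\mathcal F$ containing exactly one of $i,j$, the nonzero entries of $z$
have one sign. So $e(S)(z(S)-e(S))\ge0$ for all $S\in\mathcal F$, and
$V\in\E(A)$.

Now suppose that some $S\in\mathcal F$ has $2\le|S|\le n-2$. Take distinct
$i,j\in S$ and distinct $i',j'\notin S$, and put $g:=\one_i-\one_{i'}$ and
$h:=\one_{j'}-\one_j$. They lie in a common orthant, and laminarity gives
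$B(g,h)\le-a_S$. So $V\notin\Q^*(A)$.
\end{example}

\section{Closest lattice vectors}

Without bounds there is no need for conformality, and a smaller set of
directions suffices. Let $\Lambda\subset\R^n$ be a full rank rational
lattice, and write $|\cdot|$ for the Euclidean norm. The \emph{Voronoi cell}
$\Vor:=\{x:|x|\le|x-y|\text{ for all }y\in\Lambda\}$ is a symmetric polytope
of volume $\det\Lambda$ whose lattice translates tile $\R^n$. The set $T$ of
\emph{relevant vectors} consists of the lattice vectors that define its
facets. Note that $T\subseteq2\Vor$.

By Voronoi's criterion \cite[Chapter 21]{CS}, a nonzero $g\in\Lambda$ is
relevant if and only if $\pm g$ are the only shortest vectors of
$g+2\Lambda$. Since $|g-2y|^2=|g|^2-4y\tr(g-y)$, this says that
$y\tr(g-y)<0$ for all $y\in\Lambda\setminus\{0,g\}$. That is
Definition \ref{Basis} with conformality omitted. The corresponding
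decomposition has few terms, by the subset exchange argument of Eisenbrand
and Shmonin \cite{ES}.

\begin{lemma}\label{Relevant}
Every $z\in\Lambda$ is a sum $\sum_{j=1}^r\lambda_jg_j$ with $g_j\in T$,
positive integers $\lambda_j$, $g_i\tr g_j\ge0$ for all $i,j$, and
$r=O(n\log n)$.
\end{lemma}

\begin{proof}
Argue as in Lemma \ref{Decomposition}, with $q(z)=|z|^2$ and induction on
$|z|$. It follows that $z$ is a sum of relevant vectors of weight at most
$|z|^2$, and that in a sum of least weight all inner products are
nonnegative. Among the sums of least weight choose one with the fewest
distinct vectors $g_1,\dots,g_r$.

Suppose two different subsets of these vectors have the same sum. We may
assume that they are disjoint. Either can be substituted for the other, so
they have equal weight, and both are nonempty. Substituting one for the
other as often as possible lowers $r$, a contradiction. So $2r\Vor$ contains
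$2^r$ distinct lattice points. Their Voronoi cells lie in $(2r+1)\Vor$,
whence $2^r\le(2r+1)^n$.
\end{proof}

This already shows that greedy augmentation converges geometrically.
For a strongly polynomial bound we must also control where the iterates
go, since no box confines them.

\medskip\noindent{\bf Theorem \ref{CVP}.}
{\it There is a deterministic strongly polynomial algorithm that, given the
set $T$ of Voronoi relevant vectors of a full rank rational lattice in
$\R^n$, $n\ge2$, and a rational target, finds a closest lattice vector in
$O(|T|\,n^5\log^2n)$ operations.}

\begin{proof}
Let $t$ be the target, $x^*$ a closest lattice vector, and $f(x):=|x-t|^2$.
For $i=1,\dots,n$ let $h_i$ be a shortest element of $T$ outside $W_{i-1}$,
where $W_i$ is the span of $h_1,\dots,h_i$. Then $|h_1|\le\dots\le|h_n|$.
Write $t=\sum\alpha_ih_i$ and start at
$x_0:=\sum\lfloor\alpha_i\rfloor h_i$. This takes $O(n^3|T|)$ operations.
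Then move to the best point $x+\mu g$ with $g\in T$ and $\mu\in\Z_+$, as
long as this lowers $f$. Each step costs $O(n|T|)$ operations. All iterates
are lattice points at least as close to $t$ as $x_0$, so they have
polynomial length. By Lemma \ref{Relevant} and (\ref{Identity}), the
algorithm stops only at an optimum, and the gap $f(x)-f(x^*)$ is at least
halved every $O(n\log n)$ steps.

Suppose that it makes $k\ge1$ steps. Let $\pi_i$ be the orthogonal
projection onto $W_i$. We claim that $|\pi_ig|\le n|h_i|$ for all $g\in T$.
Rounding the coefficients of $\pi_ig/2$ in the basis $h_1,\dots,h_i$ to the
nearest integers gives $y\in\Lambda\cap W_i$ with
$|\pi_ig/2-y|\le n|h_i|/2$. Since $g/2\in\Vor$, we have
$|\pi_ig/2|\le|\pi_ig/2-y|$, and the claim follows.

Let $R_i$ be the largest value of $|\pi_i(x-t)|/|h_i|$ over all iterates.
By the claim, this ratio is at most $n^2$ at $x_0$. Consider a step $\mu g$
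from $x$, with $g\in W_j\setminus W_{j-1}$. It lowers $f$, so
$\mu|g|^2<2|g\tr(x-t)|\le2R_j|h_j||g|$. As $|g|\ge|h_j|$, we get $\mu<2R_j$.
For $i\ge j$ the step lowers $|\pi_i(x-t)|$, because it does not change the
component orthogonal to $W_i$. For $i<j$ it raises $|\pi_i(x-t)|$ by at most
$2R_jn|h_i|$. Therefore
$$R_n\le n^2,\qquad R_i\le n^2+2nk\max_{j>i}R_j\quad(i<n),$$
and so $R_i\le n^2(3nk)^{n-i}$. Thus every step has $\mu\le(nk)^{O(n)}$.
Also $x_0-t\in2n\Vor$ and $t-x^*\in\Vor$. Hence every iterate satisfies
$x-x^*\in D\Vor$, with $D=(nk)^{O(n)}$.

Define an invertible linear map $\xi$ by
$$\xi_i(z):=\det(h_1,\dots,h_{i-1},z,h_{i+1},\dots,h_n)/\det\Lambda.$$
It maps $\Lambda$ into $\Z^n$. If $z\in D\Vor$, then $\Vor$ contains the
convex hull of $\pm z/D$ and the points $\pm h_j/2$ with $j\ne i$. Comparing
volumes gives $|\xi_i(z)|\le n!\,D$. The gap is a quadratic polynomial in
$\xi(x-x^*)$, so by Lemma \ref{Counting} it can be halved only
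$O(n^3\log(nk))$ times while it stays positive. Hence
$k=O(n^4\log n\,\log(nk))$, which gives $k=O(n^4\log^2n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH} C. Ari and R. Hildebrand, Curvature batching for integer and
mixed-integer quadratic programming, arXiv:2604.04851 (2026).

\bibitem{CS} J.H. Conway and N.J.A. Sloane, \emph{Sphere Packings, Lattices
and Groups}, third edition, Springer, 1999.

\bibitem{CLM} B. Cui, H. Li and X. Miao, Extending Tardos's theorem to
separable convex quadratic programming, arXiv:2610.07465 (2026).

\bibitem{DB} D. Dadush and N. Bonifas, Short paths on the Voronoi graph and
closest vector problem with preprocessing, \emph{Proc. SODA} (2015);
arXiv:1412.6168.

\bibitem{DHL} J.A. De Loera, R. Hemmecke and J. Lee, On augmentation
algorithms for linear and integer-linear programming: from Edmonds--Karp to
Bland and beyond, \emph{SIAM J. Optim.} 25 (2015).

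\bibitem{ES} F. Eisenbrand and G. Shmonin, Carath\'eodory bounds for integer
cones, \emph{Oper. Res. Lett.} 34 (2006).

\bibitem{GS} F. Granot and J. Skorin-Kapov, Towards a strongly polynomial
algorithm for strictly convex quadratic programs: an extension of Tardos'
algorithm, \emph{Math. Program.} 46 (1990).

\bibitem{H0} R. Hemmecke, On the computation of Hilbert bases of cones,
\emph{Proc. ICMS} (2002).

\bibitem{H1} R. Hemmecke, Test sets for integer programs with
$\Z$-convex objective, arXiv:math/0309154 (2003).

\bibitem{H2} R. Hemmecke, Exploiting symmetries in the computation of Graver
bases, arXiv:math/0410334 (2004).

\bibitem{HOW} R. Hemmecke, S. Onn and R. Weismantel, A polynomial
oracle-time algorithm for convex integer minimization,
\emph{Math. Program.} 126 (2011).

\bibitem{HS} D.S. Hochbaum and J.G. Shanthikumar, Convex separable
optimization is not much harder than linear optimization,
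\emph{J. ACM} 37 (1990).

\bibitem{KLO} M. Kouteck\'y, A. Levin and S. Onn, A parameterized strongly
polynomial algorithm for block structured integer programs,
\emph{Proc. ICALP} (2018).

\bibitem{LORW} J. Lee, S. Onn, L. Romanchuk and R. Weismantel, The quadratic
Graver cone, quadratic integer minimization, and extensions,
arXiv:1006.0773 (2010).

\bibitem{MV} D. Micciancio and P. Voulgaris, A deterministic single
exponential time algorithm for most lattice problems based on Voronoi cell
computations, \emph{SIAM J. Comput.} 42 (2013).

\bibitem{Mur} K. Murota, \emph{Discrete Convex Analysis}, SIAM, 2003.

\bibitem{MSW} K. Murota, H. Saito and R. Weismantel, Optimality criterion
for a class of nonlinear integer programs, \emph{Oper. Res. Lett.} 32 (2004).

\bibitem{Rad} T. Radzik, Newton's method for fractional combinatorial
optimization, \emph{Proc. FOCS} (1992).

\bibitem{Sch} A. Schrijver, \emph{Theory of Linear and Integer Programming},
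Wiley, 1986.

\bibitem{SFS} N. Sommer, M. Feder and O. Shalvi, Finding the closest lattice
point by iterative slicing, \emph{SIAM J. Discrete Math.} 23 (2009).

\bibitem{Veg} L.A. V\'egh, A strongly polynomial algorithm for a class of
minimum-cost flow problems with separable convex objectives,
\emph{SIAM J. Comput.} 45 (2016).

\end{thebibliography}

\end{document}
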